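# Matching Inverse and Direct Approximation Theorems for Nonlinear Recurrent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the rate at which recurrent models can approximate a nonlinear sequence relationship. The inputs are i.i.d., the error is mean-square, the budget is the number of bits in the hidden state, and the architecture is arbitrary. An inverse (Bernstein-type) theorem shows that an accurate model exists only if certain forecasts of the target can be compressed. A direct (Jackson-type) theorem gives the converse, with the same rate exponent for a broad class of nonlinear targets with long memory.

The direct theorem needs no nonlinear recurrence. Suppose that some model with $B$ bits approximates a target of interaction order $k$ and polynomially decaying memory to error $\epsilon$. Then $k$ stable diagonal linear recurrences, joined by position-dependent pointwise maps, reach error $4\epsilon$ with $O(B\log^5(B/\epsilon))$ bits. With $k-1$ layers the cost can be exponential. For linear targets with Gaussian inputs, the rate is governed by the Besov smoothness of the transfer function.

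## 1 Introduction

A recurrent neural network (RNN) summarizes the past in a hidden state of fixed size. Classical RNNs, LSTMs and GRUs update this state nonlinearly. State-space models (SSMs) update it linearly and place the nonlinearities between layers (Gu et al., 2022; Orvieto et al., 2023). We ask how large the state must be for a given target, and whether a nonlinear update can make it smaller.

In classical approximation theory, such questions are settled by a pair of theorems. A Jackson theorem derives a rate from the regularity of the target, and a Bernstein theorem recovers the regularity from the rate. Jiang et al. (2023) set out this program for sequence modeling. Its main inverse results concern the *curse of memory*: a target that can be stably approximated has exponentially decaying memory. Li et al. (2022) proved this for linear RNNs, and Wang, Li and Li (2024) for nonlinear RNNs with a class of activations. These theorems involve no rate, so they do not say which targets need a large state.

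This paper proves a matching pair of theorems, with rates, for nonlinear targets and all recurrent architectures at once. The contributions are as follows.

1. We introduce a regularity measure, the quantization error of the forecasts of a target and of its martingale derivatives. It bounds the error of every recurrent model from below (Theorem 3.4).
2. We prove the converse (Theorem 3.5), which determines the optimal rate exponent of each tame target (Corollary 3.6). We know of no earlier characterization of this kind for nonlinear recurrent models.
3. We show that deep SSMs use memory almost as efficiently as any recurrent architecture. A depth equal to the interaction order of the target suffices, and in general no smaller depth does (Proposition 3.7).
4. For linear targets with Gaussian inputs, we show that a linear RNN of width $B$ has at most twice the error of any model with $B$ bits (Theorem 3.8). Two targets with the same memory function can need polylogarithmically and polynomially many bits in $1/\epsilon$.

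Only the state is counted. The maps applied at a single time step are unrestricted in both theorems, and those we construct may be exponentially large in $B$.

**Notation.** We write $|\cdot|$ for the norm of any Hilbert space, and $\|v\|_T^2=T^{-1}\sum_{t=1}^T\mathbb E|v_t|^2$ for a random sequence $v$. The inputs up to time $t$ generate the $\sigma$-field $\mathcal F_t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. A sequence is *predictable* if $v_t$ is $\mathcal F_{t-1}$-measurable. The *rate exponent* of a sequence $a_B$ is $\sup\{\alpha: a_B=O(B^{-\alpha})\}$.

## 2 Problem formulation and prior results

We first specify the targets and the error. We then define the two hypothesis spaces and recall the known inverse theorems.

### 2.1 The approximation problem

The inputs $x_t$, $t\in\mathbb Z$, are independent with a common law $\mu$ on a standard Borel space. They may be tokens or vectors. A target $\mathbf H$ is a causal, time-homogeneous relationship

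$$y_t=H(x_t,x_{t-1},\dots)\in\mathbb R,\qquad \mathbb E y_t^2<\infty .$$

A model $\widehat{\mathbf H}$ with outputs $\hat y_1,\hat y_2,\dots$ has error

$$\|\mathbf H-\widehat{\mathbf H}\|=\limsup_{N\to\infty}\|y-\hat y\|_N .$$

This is at most the worst-case error over inputs, so our lower bounds also apply to uniform approximation. A *linear* target has the form

$$y_t=\sum_{j\ge0}\rho_jx_{t-1-j},\qquad \rho\in\ell^2 . \tag{1}$$

### 2.2 Recurrent architectures and prior results

A **recurrent model with $B$ bits** is a system

$$h_t=f_t(h_{t-1},x_t),\qquad \hat y_t=g_t(h_{t-1},x_t),\qquad t\ge1, \tag{2}$$

with at most $2^B$ states, a fixed initial state, and arbitrary measurable maps $f_t,g_t$. Let $\mathcal E_B(\mathbf H)$ be the infimum of the error over these models.

The class contains finite-precision RNNs, LSTMs, GRUs and selective SSMs of any depth and parameterization. It also covers real-valued networks that tolerate small perturbations of their state. If $h_t\in[-1,1]^m$, and accuracy survives a change of $\beta$ in each coordinate at each step, then rounding gives a model with $m\log_2\lceil1/\beta\rceil$ bits. Some restriction of this kind is needed, since one exact real number can store a whole binary history.

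A **deep SSM** with $L$ layers is the special case

$$h_t^{(i)}=\big[Wh_{t-1}^{(i)}+\phi_t^{(i)}(h_t^{(i-1)},x_t)\big],\quad 1\le i\le L,\qquad \hat y_t=g_t(h_t^{(L)},x_t). \tag{3}$$

Here $h_0^{(i)}=h_t^{(0)}=0$, and $W$ is a fixed diagonal $m\times m$ matrix with diagonal entries in $(0,1)$. The bracket rounds each coordinate to a finite uniform grid $\mathbb G$, and $\phi_t^{(i)}$ takes values in $\mathbb G^m$. The model has $Lm\log_2\#\mathbb G$ bits. Its pointwise maps depend on time only through a positional encoding $t\bmod T$, which a counter of $\log_2T$ bits could supply. We write $\mathcal E_B^{\rm SSM}(\mathbf H)$ for the best error of a deep SSM with at most $B$ bits.

Wang, Li and Li (2024) work in continuous time with a uniform norm. Their approximants have bounded weights, are stable under weight perturbations, and have uniformly decaying memory after perturbation. They conclude that the memory of the target decays exponentially. Wang and Li (2024) prove an analogue for SSMs and show that reparameterization lifts the restriction. Our setting does not depend on a parameterization, and it asks what approximation costs once it is possible.

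## 3 Main results

We begin with the quantities attached to a target, and then state the inverse and direct theorems. The last two subsections treat the necessary depth and the linear case.

### 3.1 Memory and forecasts of nonlinear functionals

The Hoeffding (1948) decomposition writes $y_t$ as an orthogonal sum $\sum_Ay_t^A$ over finite sets $A$ of times before $t$. The term $y_t^A$ depends only on $x_t$ and $(x_s)_{s\in A}$, and it has mean zero in each $x_s$ with $s\in A$.

**Definition 3.1 (Memory and order).** The *memory function* is given by $\mathcal M(j)^2=\sum_{A\ni t-j}\mathbb E(y_t^A)^2$ for $j\ge1$. The target has *order* at most $k$ if $y_t^A=0$ whenever $\#A>k$. For $1\le t\le T$, let $Py_t$ be the sum of the terms with $A\subseteq[1,t)$ and $\#A\le L$. The *truncation error* is

$$\tau(L,T)=\|y-Py\|_T .$$

The target is *tame* if there is $a>0$ such that $\tau(L,T)\le C_k(L^{-k}+T^{-a})$ for every $k$.

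For (1) with standardized inputs, $\mathcal M(j+1)=|\rho_j|$. We say that memory *decays polynomially* if $\mathcal M(j)=O(j^{-b})$ for some $b>1/2$. Every target has $\tau(L,T)\to0$ as $L,T\to\infty$, and orthogonality gives

$$\tau(L,T)^2\le\sum_{\#A>L}\mathbb E(y_0^A)^2+\sum_{j\ge1}\min(1,j/T)\,\mathcal M(j)^2 . \tag{4}$$

The first sum is at most $L^{-1}\sum_j\mathcal M(j)^2$. The following targets are tame:

- targets of finite order with polynomially decaying memory, which include such Volterra polynomials;
- all targets with exponentially decaying memory, since $\#A>L$ forces a lag greater than $L$;
- $\tanh(\sum_j\rho_jx_{t-1-j})$ with Gaussian inputs and $\rho_j=O(j^{-b})$, $b>1/2$, since the Hermite coefficients of $\tanh$ decay faster than every power.

The memory function does not determine the rate (Corollary 3.9), so we need a finer measure. Regard the output as a function of the current input, and set

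$$z_t=H(\,\cdot\,,x_{t-1},x_{t-2},\dots)\in L^2(\mu).$$

This sequence is predictable. For any predictable sequence $v$ in a Hilbert space $\mathcal Y$, define its *martingale derivative* by

$$(Dv)_s(\xi,j)=\big(\mathbb E_sv_{s+j}-\mathbb E_{s-1}v_{s+j}\big)\big|_{x_s=\xi},\qquad j\ge1 . \tag{5}$$

It records how all forecasts would be revised if the next input were $\xi$, and it is a discrete form of the Clark–Ocone integrand. The sequence $Dv$ is predictable with values in $L^2(\mu;\ell^2(\mathcal Y))$. For time-homogeneous $v$ we have $\mathbb E|(Dv)_s|^2=\mathbb E|v_s-\mathbb Ev_s|^2$. Hence $D$ can be iterated.

**Definition 3.2 (Forecast quantization error).** For $r\ge0$ and $n\ge1$, let $F_{r,n}=(\mathbb E_0(D^rz)_t)_{t=1}^n$. Set

$$\mathcal Q_B(\mathbf H)^2=\sup_{r,n}\ \inf_{\#\mathcal Z\le2^B}\ \frac1n\,\mathbb E\min_{c\in\mathcal Z}|F_{r,n}-c|^2 .$$

This definition involves no recurrence. Each $F_{r,n}$ is a single random vector determined by the target. It is compressed once, with full access to the past, and the codebooks $\mathcal Z$ for different $r$ and $n$ are unrelated.

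**Remark 3.3.** For a linear target with centered inputs, $F_{0,n}$ is the Hankel matrix $(\rho_{i+j})$ applied to the past, and the derivatives are deterministic. For nonlinear targets the derivatives are essential. Take Gaussian inputs, $0<\lambda<1$ and

$$y_t=\sqrt{1-\lambda^2}\sum_{j\ge1}\lambda^{j-1}x_{t-j}x_{t-j-k}.$$

Then $F_{0,n}=(\lambda^{t-1}y_1)_{t\le n}$ is one-dimensional for every $k\ge1$. But $(Dz)_s$ is $x_{s-k}$ times a fixed unit vector, so $F_{1,k}$ contains $k$ independent Gaussians. The derivative detects the delay line that a model must keep.

### 3.2 Bernstein-type and Jackson-type theorems

**Theorem 3.4 (Inverse theorem).** For every target and every $B$,

$$\mathcal Q_B(\mathbf H)\le\mathcal E_B(\mathbf H).$$

**Theorem 3.5 (Direct theorem).** Assume $\mathbb Ey_t^4\le1$. Let $B,L,p$ be positive integers, let $T=2^p$ and $0<\eta<1$, and put $\Lambda=Lp+\log_2(B/\eta)$. There is a deep SSM with $L$ layers and at most $C\Lambda^4(B+\Lambda)$ bits such that

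$$\|\mathbf H-\widehat{\mathbf H}\|\le\min\big\{\,3\,\mathcal E_B(\mathbf H),\ 6Lp\,\mathcal Q_B(\mathbf H)\,\big\}+2\tau(L,T)+\eta . \tag{6}$$

The constant $C$ is absolute. The outputs do not change if the entries of $W$ are perturbed by at most $2^{-C\Lambda}$.

**Corollary 3.6 (Characterization of rates).** For every tame target with a finite fourth moment, $\mathcal Q_B(\mathbf H)$, $\mathcal E_B(\mathbf H)$ and $\mathcal E^{\rm SSM}_B(\mathbf H)$ have the same rate exponent.

Appendices A.1–A.3 contain the proofs. The main difficulty is that recompressing a state at every step accumulates error over the whole length of the memory. We avoid this by writing each forecast as a sum of revisions. A linear recurrence can accumulate a short random sketch of that sum, and a compressible forecast can be decoded from its sketch. The revisions are values of the next derivative, which has lower order and is supplied by the layer below. Their errors are martingale differences, so they add in squares. A dyadic schedule limits each output to $p$ successive decodings per layer.

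**Interpretation of Theorems 3.4 and 3.5.** A tame target can be approximated at rate $B^{-\alpha+o(1)}$ by some recurrent architecture exactly when its forecasts can be compressed at that rate. Compressibility of forecasts thus plays the role that smoothness plays for trigonometric polynomials. Once $\mathcal Q_B$ is given, the length of the memory enters only through $\log T$.

The first entry of the minimum in (6) compares architectures directly. Let the target have order $k$ and polynomially decaying memory, and let some LSTM or other model reach error $\epsilon\le1/2$ with $B$ bits. Take $L=k$, $\eta=\epsilon/2$ and $T$ polynomial in $1/\epsilon$. Then a $k$-layer SSM reaches error $4\epsilon$ with $O(B\log^5(B/\epsilon))$ bits. For targets of infinite order, (4) shows that depth $O(1+\epsilon^{-2}\sum_j\mathcal M(j)^2)$ suffices for the same error.

### 3.3 The depth cannot be reduced

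Let $n$ be even, let the inputs be uniformly random maps from $\{1,\dots,n\}$ to itself, and set

$$y_t=(-1)^{x_t\circ x_{t-1}\circ\cdots\circ x_{t-k}(1)} .$$

This target has order at most $k$. A nonlinear recurrence computes it exactly with $\lceil k\log_2n\rceil$ bits by keeping $k$ pointers. For fixed $k$ and accuracy, Theorem 3.5 gives a $k$-layer SSM with $(\log n)^{1+o(1)}$ bits.

**Proposition 3.7.** For this target, every deep SSM with $B$ bits and fewer than $k$ layers satisfies

$$\|\mathbf H-\widehat{\mathbf H}\|^2\ge1-3k\sqrt{(B+1)/n}.$$

Removing one layer therefore raises the cost to $\Omega(n/k^2)$ bits. The proof, in Appendix A.4, is a pointer-chasing argument in the style of Nisan and Wigderson (1993). Zubić et al. (2026) used such arguments to obtain a depth hierarchy for SSMs. We include this version because it matches Theorem 3.5 to the layer.

### 3.4 Linear targets and the curse of memory

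Now let the target be (1), with standard Gaussian inputs. Let $\mathcal R_m(\rho)$ be the $\ell^2$ distance from $\rho$ to the kernels $(c^\top W^jU)_{j\ge0}$, where $c,U\in\mathbb R^m$ and $W$ is any real matrix of spectral radius below one. This is the best error of a time-invariant linear RNN of width $m$ with a linear readout.

**Theorem 3.8.** For all $B,m\ge1$,

$$\mathcal R_m(\rho)\le2^{B/(m+1)}\,\mathcal E_B(\mathbf H). \tag{7}$$

In particular, $\mathcal R_B\le2\mathcal E_B$. Conversely, if $|\rho|\le1$, $T\ge1$, $0<\eta\le1/2$ and $B\ge Cm\log_2(mT/\eta)$, then

$$\mathcal E_B(\mathbf H)\le\mathcal R_m(\rho)+\Big(\sum_{j\ge T}\rho_j^2\Big)^{1/2}+\eta . \tag{8}$$

**Corollary 3.9.**

1. If the memory decays polynomially, the rate exponent of $\mathcal E_B$ is the supremum of the $\alpha$ for which $\sum_j\rho_jw^j$ lies in the Hardy–Besov space $\mathrm B^\alpha_\sigma$ of the disc, where $1/\sigma=\alpha+1/2$.
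2. If $\rho_j=(j+1)^{-b}$ with $b>1$, then $\Theta(\log^3(1/\epsilon))$ bits are necessary and sufficient for error $\epsilon$.
3. If $\rho_j=\pm(j+1)^{-b}$ with the Rudin–Shapiro signs and $b>1$, then $\Omega(\epsilon^{-2/(2b-1)})$ bits are necessary.

The last two targets have the same memory function. The first is cheap for a linear RNN, and the second is expensive for every recurrent model. No condition on the memory function alone can therefore characterize approximation rates.

## 4 Related work

Upper bounds for nonlinear recurrent models are known under fading-memory, stability or Barron-type assumptions (Boyd and Chua, 1985; Hanson and Raginsky, 2020; Gonon et al., 2023). The closest inverse results are those recalled in Section 2.2. Song (2026) proves the matching rate $e^{-\Theta(\sqrt m)}$ for power-law memory within the class of linear models, and an error floor for uniformly contractive nonlinear models. Our lower bounds require neither linearity nor contraction.

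Deep SSMs are universal approximators (Wang and Xue, 2023), and finite Volterra series have exact cascade realizations in continuous time (Crouch, 1981). Iterated linear recurrences are also used to evaluate a given smooth RNN in parallel (Lim et al., 2024). Heo et al. (2026) bound the short-time error of deep SSMs by Lie-algebraic methods. On the negative side, SSMs of small depth fail at some state-tracking tasks (Merrill et al., 2024; Zubić et al., 2026). The latter paper also uses unrestricted pointwise maps, and it simulates general streaming algorithms by feeding generated tokens back into the model. Theorem 3.5 uses no such feedback and competes with the best approximant of each target.

Compression of forecasts is the subject of predictive rate–distortion theory (Marzen and Crutchfield, 2016). Feng and Meng (2026) study predictors whose code must be updated recursively. Our construction uses Gaussian sketches (Johnson and Lindenstrauss, 1984) and the dyadic prefix decomposition that also underlies log-linear attention (Guo et al., 2025). Its conclusion resembles the optimality of linear sketches for turnstile streams (Li, Nguyen and Woodruff, 2014), where the target depends only on the sum of the inputs. Lemma A.5 is the Iokhvidov–Ky Fan fixed-point argument, which Treil and Volberg (1994) applied to the Adamyan–Arov–Krein theorem.

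## 5 Conclusion

For tame targets, the rate of recurrent approximation is the rate at which the forecasts of the target and of its derivatives can be compressed. Stacks of stable linear recurrences attain this rate, with a depth set by the interaction order. The direct theorem relies on independent inputs and mean-square error, and it does not control the size or trainability of the pointwise maps. Removing these restrictions, and finding the optimal logarithmic factors, remain open problems.

## Appendix A. Theoretical results and proofs

For a finite adapted sequence $y_1,\dots,y_T$, we set $y_t=0$ for $t>T$ and define $z$, $z^r=D^rz$ and $Py$ as in Section 3.1. The supporting lemmas are collected in Appendix A.6.

### A.1 Inverse approximation theorem

*Proof of Theorem 3.4.* Fix $r$, $n$ and a model with $B$ bits and finite error. Let $N$ be a multiple of $n$. Let $v$ and $\hat v$ be the $r$-th derivatives formed from $(y_t)_{t\le N}$ and $(\hat y_t)_{t\le N}$. By linearity and Lemma A.2(b), $\|v-\hat v\|_N\le\|y-\hat y\|_N$.

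By Lemma A.2(a), $v_t$ is obtained from the derivative $(D^rz)_t$ of the full target by deleting the coordinates of total lag greater than $N-t$. The expected squared mass deleted depends only on $N-t$ and tends to zero as $N-t\to\infty$. Hence $\|D^rz-v\|_N\to0$.

For each $a=0,n,\dots,N-n$, the vector $(\mathbb E_a\hat v_t)_{a<t\le a+n}$ is a function of $h_a$ by Lemma A.2(c). It therefore takes at most $2^B$ values. The vector $(\mathbb E_a(D^rz)_t)_{a<t\le a+n}$ has the law of $F_{r,n}$. Averaging over $a$ and using Jensen's inequality gives

$$\inf_{\#\mathcal Z\le2^B}\frac1n\,\mathbb E\min_{c\in\mathcal Z}|F_{r,n}-c|^2\le\|D^rz-\hat v\|_N^2\le\big(\|y-\hat y\|_N+o(1)\big)^2 .$$

Now let $N\to\infty$. ∎

### A.2 The construction on one window

Let $T=2^p$. The dyadic intervals of level $l$ are the consecutive blocks of length $2^l$ in $\{1,\dots,T\}$. Let $a_l(t)$ be the time just before the block containing $t$, and put

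$$F^r_l(t)=\mathbb E_{a_l(t)}z^r_t .$$

Thus $F_0^r=z^r$ and $F_p^r=\mathbb E_0z^r$.

**Proposition A.1.** Let $y_1,\dots,y_T$ be adapted and bounded by $M\ge1$. Suppose that for all $r<L$ and $l<p$ there is a random sequence $c_l^r$, determined by the inputs, such that

- $\|F_l^r-c_l^r\|_T\le q$, and
- the restriction of $c_l^r$ to each interval of level $l$ takes at most $2^B$ values.

Let $0<\eta<1$ and $\Lambda=Lp+\log_2(BM/\eta)$. Then there is an $L$-layer SSM with $O(\Lambda^4(B+\Lambda))$ bits such that

$$\|y-\hat y\|_T\le2\|y-Py\|_T+6Lpq+\eta .$$

On each later window of length $T$, it applies the same function to the inputs of that window. Its outputs are unchanged by perturbations of $W$ of size $2^{-C\Lambda}$.

*Proof.* Set $\kappa=2^{1/(Lp)}$, $\nu=\eta/(2Lp)$ and $R=M(2\sqrt T)^L$.

**Step 1: bounds.** For $1\le t\le T$, the vector $z_t^r$ is a scalar function of $(\xi_r,j_r,\dots,\xi_1,j_1,\xi_0)$. By (5), it is bounded by $2^rM$ and vanishes unless all $j_i\le T$. If $r\ge1$, it also has mean zero in $\xi_r$.

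These conditions define a closed convex set $\mathcal C_r$, whose elements have norm at most $M(2\sqrt T)^r$. All conditional expectations of $z_t^r$ lie in $\mathcal C_r$. After projecting onto $\mathcal C_r$, we may assume that $c_l^r(t)\in\mathcal C_r$ as well.

**Step 2: the estimates.** We define predictable estimates $\hat z^r_t\in\mathcal C_r$ for $r=L,\dots,0$, starting from $\hat z^L=\mathbb Ez^L$. Given $\hat z^{r+1}$, put $\hat F_p^r=\mathbb Ez^r$. We then define $\hat F_l^r$ for $l=p-1,\dots,0$ as follows.

Let $J$ be an interval of level $l+1$, with left half $I$ and right half $I'$. Put

$$u_*=\hat F_{l+1}^r\big|_{I'},\qquad u_s=\big(\hat z_s^{r+1}(x_s,t-s,\cdot)\big)_{t\in I'}\quad(s\in I).$$

These are at most $T$ vectors of norm at most $R$. Take the random maps $\mathrm{enc}$ and $\mathrm{dec}$ of Lemma A.3, with codebook the set of values of $c_l^r|_{I'}$. Choose them independently for each pair $(r,J)$ and independently of the inputs. Define

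$$\hat F_l^r\big|_I=\hat F_{l+1}^r\big|_I,\qquad \hat F_l^r\big|_{I'}=\mathrm{dec}\Big(\mathrm{enc}(u_*)+\sum_{s\in I}\mathrm{enc}(u_s)\Big). \tag{9}$$

Finally set $\hat z^r=\hat F_0^r$, and let the output be $\hat y_t=\hat z_t^0(x_t)$.

The decoder returns a convex combination of codewords. Every estimate therefore lies in $\mathcal C_r$ and in a fixed finite-dimensional space of functions, so it can be evaluated at an input. Once the encoders and decoders are fixed, $\hat F_l^r(t)$ depends only on $x_1,\dots,x_{a_l(t)}$, by induction.

**Step 3: the error.** In this step, expectations also average over the encoders and decoders. Let $d_{r,l}=\|\hat F_l^r-F_l^r\|_T$ for $r<L$, and $d_{L,0}=\|\hat z^L-z^L\|_T$.

Fix $r<L$ and $l<p$. Let $V$ equal $\hat F_{l+1}^r$ on each left half $I$, and $u_*+\sum_{s\in I}u_s$ on each right half $I'$. On $I$ we have $F_l^r=F_{l+1}^r$. For $t\in I'$, definition (5) gives

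$$V(t)-F_l^r(t)=\big(\hat F_{l+1}^r-F_{l+1}^r\big)(t)+\sum_{s\in I}\big(\hat z_s^{r+1}-z_s^{r+1}\big)(x_s,t-s,\cdot).$$

Condition on the encoders and decoders. The first term is determined before $J$ begins. The remaining terms are martingale differences, because $\hat z^{r+1}-z^{r+1}$ is predictable and has mean zero in its first argument. All the terms are therefore orthogonal, and

$$\|V-F_l^r\|_T^2=d_{r,l+1}^2+e_{r,l}^2,$$

where

$$e_{r,l}^2=\frac1T\sum_J\sum_{s\in I,\,t\in I'}\mathbb E\big|(\hat z_s^{r+1}-z_s^{r+1})(\cdot,t-s,\cdot)\big|^2 .$$

Each pair $s<t$ is separated by the midpoint of exactly one dyadic interval containing both. Hence

$$\sum_{l<p}e_{r,l}^2\le d_{r+1,0}^2 . \tag{10}$$

The vectors $u_*$, $u_s$ and $c_l^r|_{I'}$ are independent of the maps chosen for $(r,J)$. Applying Lemma A.3 conditionally on them gives $\|\hat F_l^r-c_l^r\|_T\le\kappa\|V-c_l^r\|_T+\nu$. Since $\kappa\le2$, two triangle inequalities yield

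$$d_{r,l}\le\kappa\sqrt{d_{r,l+1}^2+e_{r,l}^2}+3q+\nu . \tag{11}$$

Define

$$\Psi_{r,l}^2=d_{r,l}^2+\sum_{i<l}e_{r,i}^2+\sum_{r'<r}\|\mathbb E_0z^{r'}-\mathbb Ez^{r'}\|_T^2 .$$

By (11), $\Psi_{r,l}\le\kappa\Psi_{r,l+1}+3q+\nu$. Since $d_{r,p}=\|\mathbb E_0z^r-\mathbb Ez^r\|_T$, inequality (10) gives $\Psi_{r,p}\le\Psi_{r+1,0}$. By Lemma A.2(b), $\Psi_{L,0}=\|y-Py\|_T$. Predictability of $\hat z^0$ gives $\Psi_{0,0}=\|y-\hat y\|_T$. Chaining the $Lp$ steps, we obtain

$$\|y-\hat y\|_T\le\kappa^{Lp}\big(\|y-Py\|_T+Lp(3q+\nu)\big)=2\|y-Py\|_T+6Lpq+\eta .$$

Fix a choice of encoders and decoders for which this bound holds.

**Step 4: realization as an SSM.** Layer $L-r$ keeps one register for each level $l<p$. At time $t\in J$, the register holds $\sum_{s\in I,\,s\le t}\mathrm{enc}(u_s)$.

Apply (9) along the dyadic intervals containing $t$, from the longest to the shortest. A register is read only when $t\in I'$, and then its sum is complete. So $\hat z_t^r$ is a function of $t$ and the current registers of layer $L-r$. It follows that the increments $\mathrm{enc}(u_t)$ are functions of $t$, $x_t$ and the layer below. The output is a function of $t$, $x_t$ and layer $L$.

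Since $\kappa-1\ge(\ln2)/(Lp)$, Lemma A.3 gives registers with $d=O(\Lambda^2(B+\Lambda))$ integer coordinates and increments bounded by $K=2^{O(\Lambda)}$. Lemma A.4 implements each coordinate exactly by a scalar recurrence of the form (3), with $O(\Lambda)$ bits. Its decay rate depends on $l$ but not on $r$, so all layers share one matrix $W$. There are $Lpd$ coordinates, which gives the stated number of bits.

Extend the maps periodically in $t$. The running sums restart at each dyadic boundary, so every window is treated in the same way. Finally, both the width and the states are $2^{O(\Lambda)}$. A perturbation of $W$ by $2^{-C\Lambda}$ therefore stays within the tolerance of Lemma A.4. ∎

### A.3 Direct approximation theorem

*Proof of Theorem 3.5.* Let $M=30Lp/\eta$, and let $\operatorname{clip}$ be the projection onto $[-M,M]$. Since $|y_t-\operatorname{clip}y_t|\le y_t^2/M$, we have $\|y-\operatorname{clip}y\|_T\le1/M$.

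We apply Proposition A.1, with $\eta/2$ in place of $\eta$, to a bounded sequence $y'$. Its parameter $\Lambda$ is within a constant factor of the one in the theorem. The resulting model has the same error against $y$ on every window. As $P$ is an orthogonal projection,

$$\|\mathbf H-\widehat{\mathbf H}\|\le3\|y-y'\|_T+2\tau(L,T)+6Lpq+\eta/2 . \tag{12}$$

First take $y'=\operatorname{clip}y$. By time-homogeneity, the forecasts of the full target on each dyadic level can be quantized with error at most $\mathcal Q_B+1/M$. Discarding the outputs after $T$ is a coordinate projection by Lemma A.2(a), so it does not increase this error. Clipping changes the forecasts by at most $1/M$, by Lemma A.2(b). We may thus take $q=\mathcal Q_B+2/M$, and (12) is at most $6Lp\,\mathcal Q_B+2\tau+\eta$.

Second, take a model with $B$ bits and error less than $\mathcal E_B+1/M$. Its error is at most this number on some window $(jT,(j+1)T]$. Shift that window to $[1,T]$, and let $y'$ be the clipped outputs. Then $\|y-y'\|_T\le\mathcal E_B+2/M$. By Lemma A.2(c), the forecasts of $y'$ on each dyadic interval take at most $2^B$ values, so we may take $q=0$. Now (12) is at most $3\mathcal E_B+2\tau+\eta$.

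The better of the two models satisfies (6). ∎

*Proof of Corollary 3.6.* Rescale so that $\mathbb Ey_t^4\le1$. We have $\mathcal Q_B\le\mathcal E_B\le\mathcal E_B^{\rm SSM}$. Suppose that $\mathcal Q_B=O(B^{-\alpha})$ with $\alpha>0$, and fix $0<\gamma<1$. Take $L=\lceil B^\gamma\rceil$, $\eta=B^{-\alpha}$ and $T\asymp B^{\alpha/a}$, with $a$ as in Definition 3.1.

Then $\tau(L,T)=O(B^{-\alpha})$ and $\Lambda=O(B^\gamma\log B)$. Theorem 3.5 gives an SSM with $O(B^{1+5\gamma})$ bits and error $O(B^{-\alpha+2\gamma})$. Letting $\gamma\to0$ shows that $\mathcal E_B^{\rm SSM}$ has rate exponent at least $\alpha$. ∎

### A.4 Lower bound on depth

*Proof of Proposition 3.7.* Fix $t>k$ and all inputs before time $t-k$. For $0\le i\le k$, give player $i$ the map $f_i=x_{t-k+i}$. Set $\pi_0=1$ and $\pi_{i+1}=f_i(\pi_i)$, so that $y_t=(-1)^{\pi_{k+1}}$.

Fix $\theta\in[-1,1]$ and run the following $k$ rounds.

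- In round $j\le L$, each player announces the value of $\phi^{(j)}$ at their own time. This makes the states of layer $j$ public.
- In round $L+1\le k$, player $k$ announces $\sigma_\theta=\operatorname{sign}(\hat y_t-\theta)\in\{\pm1\}$. Any later rounds are empty.
- After each round $j$, player $j-1$ also announces $\pi_j$.

Let $\Pi_j$ be the transcript up to and including $\pi_j$. Each announcement depends on the earlier ones and on a single map. The maps therefore remain independent given the transcript.

Let $\Delta_j$ be the expected total variation distance between the law of $\pi_{j+1}$ given $\Pi_j$ and the uniform law. Then $\Delta_0=0$. For $j\ge1$, let $Z$ consist of $\Pi_{j-1}$ and the message of player $j$ in round $j$. In the chain rule for the mutual information between $f_j$ and $Z$, only the messages of player $j$ contribute. This information is thus at most $B+1$ bits.

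Let $e(i)$ be the distance from uniform of the law of $f_j(i)$ given $Z$. The values $f_j(i)$ are independent, so Pinsker's inequality gives

$$\mathbb E\,\frac1n\sum_ie(i)\le\omega:=\sqrt{\frac{(B+1)\ln2}{2n}} .$$

The rest of $\Pi_j$ comes from other players and does not change the law of $f_j$. Also, $\pi_j$ has the same law given $Z$ as given $\Pi_{j-1}$. Hence $\Delta_j=\mathbb E\,e(\pi_j)\le\omega+\Delta_{j-1}$.

It follows that $|\mathbb E\,\sigma_\theta y_t|\le2\Delta_k\le2k\omega$. The average of $\sigma_\theta$ over $\theta\in[-1,1]$ is $\hat y_t$ clipped to $[-1,1]$, and clipping does not increase the error. Therefore

$$\mathbb E(y_t-\hat y_t)^2\ge1-4k\omega\ge1-3k\sqrt{(B+1)/n}.\qquad∎$$

### A.5 Linear targets

Let $S$ be the right shift on real $\ell^2$. Let $\mathcal V$ be an $S^*$-invariant subspace of dimension at most $m$, with orthogonal projection $P_{\mathcal V}$. Every $c\in\mathcal V$ satisfies

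$$c_j=\langle c,W^jU\rangle,\qquad W=P_{\mathcal V}S|_{\mathcal V},\qquad U=P_{\mathcal V}e_0 . \tag{13}$$

Here $W$ is a contraction. Its spectral radius is below one because $S^{*j}\to0$ strongly. Conversely, the left shifts of a width-$m$ kernel span such a subspace. So $\mathcal R_m(\rho)=\inf_{\mathcal V}\operatorname{dist}(\rho,\mathcal V)$.

*Proof of Theorem 3.8.* Fix a model with $B$ bits and error $\epsilon$. For $f\in\ell^2$, put $X_t(f)=\sum_jf_jx_{t-j}$. Define operators $0\le\Sigma_t\le I$ by

$$\langle\Sigma_tf,f\rangle=\mathbb E\operatorname{Var}(X_t(f)\mid h_t).$$

They have three properties.

- We have $X_t(f)=f_0x_t+X_{t-1}(S^*f)$. Conditioning on $(h_{t-1},x_t)$ in place of $h_t$ can only reduce the expected variance. Since $x_t$ is independent of the past, $\Sigma_t\ge S\Sigma_{t-1}S^*$.
- By the same independence, $\langle\Sigma_{t-1}\rho,\rho\rangle\le\mathbb E(y_t-\hat y_t)^2$.
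- Any $B$-bit description of $n$ independent standard Gaussians has total mean squared error at least $n2^{-2B/n}$ (Cover and Thomas, 2006, Chapter 10). So $\sum_{i\le n}\langle\Sigma_tf^i,f^i\rangle\ge n2^{-2B/n}$ for orthonormal $f^1,\dots,f^n$.

Let $\Sigma$ be a weak operator limit point of $N^{-1}\sum_{t<N}\Sigma_t$. Then $\Sigma\ge S\Sigma S^*$ and $\langle\Sigma\rho,\rho\rangle\le\epsilon^2$, and $\Sigma$ has the third property. The case $n=1$ shows that $\Sigma$ is invertible. The case $n=m+1$ shows that its spectral subspace for $[0,2^{-2B/(m+1)})$ has dimension at most $m$.

The inequality $\Sigma\ge S\Sigma S^*$ says that $\Sigma^{-1/2}S\Sigma^{1/2}$ is a contraction. Equivalently, $S^*\Sigma^{-1}S\le\Sigma^{-1}$. Choose $0<\delta<2^{-2B/(m+1)}$ outside the spectrum of $\Sigma$, and put $A=\delta^{-1}I-\Sigma^{-1}$. Then $A$ is invertible, $S^*AS\ge A$, and the negative spectral subspace of $A$ has dimension at most $m$.

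Lemma A.5 gives a closed $S$-invariant subspace $\mathcal N$, of codimension at most $m$, on which the form of $A$ is nonnegative. For $f\in\mathcal N$,

$$\langle\rho,f\rangle^2\le\langle\Sigma\rho,\rho\rangle\,\langle\Sigma^{-1}f,f\rangle\le\epsilon^2\delta^{-1}|f|^2 .$$

Thus $\operatorname{dist}(\rho,\mathcal N^\perp)\le\epsilon\delta^{-1/2}$, and $\mathcal N^\perp$ is $S^*$-invariant. Letting $\delta$ increase to $2^{-2B/(m+1)}$ proves (7).

For (8), use (13) with $c=P_{\mathcal V}\rho$, so that $W$, $U$ and $c$ have norm at most one. We modify the linear RNN $h_t=Wh_{t-1}+Ux_t$, $\hat y_t=\langle c,h_{t-1}\rangle$ in three steps.

1. Replace $W$ by $\lambda W$, where $\lambda=1-\eta/(4T)$. The kernel error is then at most $|\rho-c|+\eta/4+(\sum_{j\ge T}\rho_j^2)^{1/2}$.
2. Clip the inputs at $8/\eta$. The clipping errors are independent and centered, so this adds at most $\eta/4$.
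3. Round the state to mesh $(1-\lambda)\eta/(4\sqrt m)$ at each step. This adds at most $\eta/4$.

The state has norm $O(T/\eta^2)$, so each coordinate needs $O(\log(mT/\eta))$ bits. Choosing $\mathcal V$ within $\eta/4$ of optimal completes the proof. ∎

*Proof of Corollary 3.9.* (1) With polynomially decaying memory, (7) and (8) show that $\mathcal E_B$ and $\mathcal R_m$ have the same rate exponent. Let $r_n$ be the $H^2$ distance from a function to the rational functions of degree less than $n$. Pekarskii (1985) proved that, for $\alpha>0$ and $1/\sigma=\alpha+1/2$, the function lies in $\mathrm B^\alpha_\sigma$ if and only if $\sum_i(2^{i\alpha}r_{2^i})^\sigma<\infty$. For $\sum_j\rho_jw^j$, taking real parts of coefficients gives $\mathcal R_{2n}\le r_n\le\mathcal R_{n-1}$. The claim follows.

(2) Here $\mathcal R_m=e^{-\Theta(\sqrt m)}$. Song (2026, Theorem 1) proves the lower bound for width-$m$ kernels cut off at any finite lag, and we let that lag tend to infinity. For the upper bound, write

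$$\rho_j=\Gamma(b)^{-1}\int_{\mathbb R}e^{bu-(j+1)e^u}\,du .$$

The trapezoidal rule with step $m^{-1/2}$ has relative error $e^{-\Omega(\sqrt m)}$, uniformly in $j$ (Beylkin and Monzón, 2010). The integrand has $\ell^2$ norm $O(e^{-|u|/2})$ in $j$, so it suffices to keep the $2m+1$ nodes with $|u|\le\sqrt m$.

Now (7) with $m=\lceil B^{2/3}\rceil$ gives $\mathcal E_B\ge e^{-O(B^{1/3})}$. After rescaling $\rho$, inequality (8) with $T\asymp1/\eta\asymp e^{\sqrt m}$ gives error $e^{-\Omega(\sqrt m)}$ with $O(m^{3/2})$ bits.

(3) The Rudin–Shapiro partial sums of length $N$ are $O(\sqrt N)$ on the unit circle (Rudin, 1959). By Abel summation, the matrix $(\rho_{N+i+j})_{0\le i,j<N}$ has operator norm $O(N^{1/2-b})$. Its squared Frobenius norm is at least $9^{-b}N^{2-2b}$.

If $N$ is a sufficiently large constant multiple of $m$, its squared Frobenius distance to the matrices of rank at most $m$ is therefore $\Omega(N^{2-2b})$. A width-$m$ kernel has Hankel rank at most $m$, so this squared distance is at most $N\mathcal R_m^2$. Hence $\mathcal E_B\ge\mathcal R_B/2=\Omega(B^{1/2-b})$. ∎

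### A.6 Proofs of lemmas

**Lemma A.2 (Derivatives).** Let $y_1,\dots,y_T$ be adapted and square integrable.

(a) The value $z_s^r(\xi_r,j_r,\dots,\xi_1,j_1,\xi_0)$ involves only the output at time $s+j_1+\dots+j_r$. This also holds for an infinite target.

(b) We have $\|z^r\|_T\le\|y\|_T$, and

$$\|y-Py\|_T^2=\sum_{r<L}\|\mathbb E_0z^r-\mathbb Ez^r\|_T^2+\|z^L-\mathbb Ez^L\|_T^2 .$$

(c) Suppose that $y$ is the output of (2) with an $\mathcal F_0$-measurable initial state. Then $\mathbb E_az_t^r$ is a function of $h_a$ for $0\le a<t\le T$.

*Proof.* The operator $\mathbb E_s-\mathbb E_{s-1}$ keeps exactly those Hoeffding terms whose latest remaining random input is $x_s$. Put $t=s+j_1+\dots+j_r$. By induction on $r$, the value in (a) is the sum of $y_t^A$ over the sets $A$ whose $r$ largest elements are

$$t-j_1,\quad t-j_1-j_2,\quad\dots,\quad s .$$

The input at time $t$ and the inputs at these times are replaced by $\xi_0,\xi_1,\dots,\xi_r$. This proves (a).

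Taking the expectation keeps only the term with $\#A=r$. Hence $\|Py\|_T^2=\sum_{r\le L}\|\mathbb Ez^r\|_T^2$. Orthogonality of martingale differences gives

$$\|z^r\|_T^2=\|\mathbb Ez^r\|_T^2+\|\mathbb E_0z^r-\mathbb Ez^r\|_T^2+\|z^{r+1}\|_T^2 .$$

Since $\|z^0\|_T=\|y\|_T$, summing over $r$ proves (b).

For (c), suppose that each $v_t$ with $t>a$ is a function of $h_a,x_{a+1},\dots,x_{t-1}$. For $s\ge a$, the operator $\mathbb E_s$ only integrates over inputs after time $a$. So $Dv$ has the same property, and $\mathbb E_av_t$ is a function of $h_a$. Start from $v=z$ and iterate. ∎

**Lemma A.3 (Additive sketch).** Let $\mathcal Z$ be a set of at most $2^B$ points of norm at most $R$ in a Hilbert space, where $R\ge1$. Let $1<\kappa\le2$ and $0<\nu<1$. There are random maps $\mathrm{enc}$, with values in $\{-K,\dots,K\}^d$, and $\mathrm{dec}:\mathbb Z^d\to\operatorname{conv}\mathcal Z$, where

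$$d=O\big((\kappa-1)^{-2}(B+\log(2TR/\nu))\big),\qquad K=\lceil12RT\sqrt d/\nu\rceil,$$

with the following property. For any fixed family of at most $T$ vectors $u_i$ of norm at most $R$, and any $c\in\mathcal Z$,

$$\Big(\mathbb E\Big|\mathrm{dec}\Big(\sum_i\mathrm{enc}(u_i)\Big)-c\Big|^2\Big)^{1/2}\le\kappa\Big|\sum_iu_i-c\Big|+\nu .$$

*Proof.* The encoder first projects orthogonally onto $\operatorname{span}\mathcal Z$. This is linear and does not increase distances to $\mathcal Z$, so we may work in that finite-dimensional space. Put

$$u=\sum_iu_i,\qquad\delta=\frac{\kappa-1}{\kappa+1}\le\frac13,\qquad\zeta=\frac\nu6,\qquad\gamma=\frac{\zeta}{T\sqrt d}.$$

Let $G$ be a matrix with $d$ rows and independent $N(0,1/d)$ entries. Define $\mathrm{enc}(v)$ by rounding the coordinates of $Gv/\gamma$ to integers and clipping them at $\pm K$. For $w\in\mathbb Z^d$, let $\mathrm{dec}(w)$ be the unique $v\in\operatorname{conv}\mathcal Z$ that minimizes

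$$\max_{c'\in\mathcal Z}\frac{|v-c'|}{|\gamma w-Gc'|+\zeta}.$$

For a fixed $v$, Gaussian concentration gives $(1-\delta)|v|\le|Gv|\le(1+\delta)|v|$ except with probability $2e^{-\Omega(d\delta^2)}$. For the stated $d$, this holds for all the $u_i$ and all $u-c'$ with $c'\in\mathcal Z$, except with probability $(\nu/4R)^2$.

On the good event nothing is clipped, so $w=\sum_i\mathrm{enc}(u_i)$ satisfies $|\gamma w-Gu|\le\zeta$. Let $v_*$ be the point of $\operatorname{conv}\mathcal Z$ nearest to $u$. For every $c'\in\mathcal Z$,

$$|v_*-c'|\le|u-c'|\le\frac{|\gamma w-Gc'|+\zeta}{1-\delta}.$$

The minimum is therefore at most $1/(1-\delta)$, and

$$|\mathrm{dec}(w)-c|\le\frac{(1+\delta)|u-c|+2\zeta}{1-\delta}\le\kappa|u-c|+\frac\nu2 .$$

On the bad event the error is at most $2R$. This adds at most $\nu/2$ to the root mean square. ∎

**Lemma A.4 (Exact sums from a stable recurrence).** Split time into blocks of length $N\le T$, and let $k(t)\in\{1,\dots,N\}$ be the position of $t$ in its block. Let $v_t$ be integers with $|v_t|\le K$, where $K\ge1$. Put $\theta=1/(16TK)$, $\lambda=\theta^{1/N}$ and $\beta=\theta/(16T)$. Suppose that

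$$h_0=0,\qquad h_t=\lambda h_{t-1}+\lambda^{k(t)}v_t+\zeta_t,\qquad|\zeta_t|\le2\beta .$$

Then $|h_t|\le TK+1$, and the integer nearest to $\lambda^{-k(t)}h_t$ is the sum of the $v_s$ with $s\le t$ in the current block.

*Proof.* If $s$ lies $b$ blocks before $t$, then $t-s+k(s)=k(t)+bN$. So $v_s$ enters $\lambda^{-k(t)}h_t$ with coefficient $\theta^b$. The earlier blocks contribute at most $2\theta TK=1/8$. Since $\sum_{i\ge0}\lambda^i\le2T$, the perturbations contribute at most $4T\beta/\theta=1/4$. The total is less than $1/2$, and both claims follow. ∎

In particular, the increment and the state may both be rounded to the grid $\beta\mathbb Z\cap[-3TK,3TK]$. By induction no overflow occurs, and the two roundings contribute at most $\beta$ to $\zeta_t$. This leaves a tolerance of $\beta$ for other perturbations. The grid needs $O(\log(2TK))$ bits.

**Lemma A.5 (Invariant subspace).** Let $A$ be a bounded, invertible, self-adjoint operator whose negative spectral subspace has dimension at most $m$. Let $S$ be bounded, with $S^*AS\ge A$. Then there is a closed $S$-invariant subspace of codimension at most $m$ on which $\langle Af,f\rangle\ge0$.

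*Proof.* Split the space into the positive and negative spectral subspaces $\mathcal H_+$ and $\mathcal H_-$. In the equivalent norm $\langle|A|f,f\rangle^{1/2}$, we have $\langle Af,f\rangle=|f_+|^2-|f_-|^2$.

The form is nonnegative on the graph $\mathcal N_X$ of any contraction $X:\mathcal H_+\to\mathcal H_-$. Conversely, a subspace on which the form is nonnegative is the graph of a partially defined contraction, so it lies in some $\mathcal N_X$. Since $\mathcal H_-$ is finite-dimensional, the contractions form a compact convex set under pointwise convergence.

The form is nonnegative on $S\mathcal N_X$, because $S^*AS\ge A$. Hence the set of contractions $X'$ with $S\mathcal N_X\subseteq\mathcal N_{X'}$ is nonempty. It is defined by the equations

$$X'\big(S(f+Xf)\big)_+=\big(S(f+Xf)\big)_-,\qquad f\in\mathcal H_+ .$$

These are affine in $X'$ and closed jointly in $(X,X')$. The Kakutani–Fan–Glicksberg theorem states that a correspondence on a compact convex subset of a locally convex space has a fixed point if it has a closed graph and nonempty convex values. We obtain $X$ with $S\mathcal N_X\subseteq\mathcal N_X$, and $\mathcal N_X$ has codimension $\dim\mathcal H_-\le m$. ∎
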